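# Closed Forms and the Power of Acyclicity in Lifted Inference

Claude

*Autonomous unpublished manuscript*

**Abstract.** Weighted first-order model counting (WFOMC) in the two-variable fragment with counting quantifiers (C²) is given by a closed formula. When one relation must be a connected graph, a forest or a directed acyclic graph (DAG), the count is still computable in polynomial time, but the known methods are recursions. We ask whether the recursion can be removed, and show that the answer depends on the axiom. With the connectivity, tree and forest axioms, every C² sentence has a closed form, and counting is in uniform TC⁰. With the DAG axiom, a universally quantified two-variable sentence with one cardinality constraint can count the runs of any counter machine exactly. Consequently, C² with this axiom captures GapL, the complexity class of the determinant, up to polynomial padding and factorial factors. Some of its counts have no closed form unless the counting hierarchy equals PSPACE, and inference in one fixed model is PSPACE-complete for domain sizes written in binary. We trace the difference to the asymmetry of the weights across a split, and prove a dichotomy in terms of it.

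**Keywords:** lifted inference, weighted model counting, closed forms, directed acyclic graphs, counter machines, counting complexity

## 1. Introduction

Inference in statistical relational models, such as Markov logic networks (MLNs), reduces to computing

$$\mathrm{WFOMC}(\Psi,n)=\sum_{\omega\models\Psi}\mathrm w(\omega),$$

the total weight of the models of a sentence $\Psi$ on $n$ elements. A language is *domain-liftable* if this takes time polynomial in $n$ for each of its sentences. For the two-variable fragment FO², and for C², more is known. The count is a closed formula, with a fixed number of nested sums and products [2, 5].

Malhotra, Bizzaro and Serafini [1] proved that C² stays liftable when one relation is required to be a DAG, a connected graph or a forest. Their method, *counting by splitting*, cuts the domain in two and recurses on one part. The three resulting algorithms are almost identical, which suggests that the three axioms have similar strength. None of them ends in a closed formula. We therefore ask:

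> *Can the recursion in counting by splitting be replaced by a closed formula?*

The answer separates acyclicity from the other axioms of [1].

1. **Connectivity, trees and forests always have closed forms** (Theorem 1). This includes directed trees and forests, which [1] derives from the DAG axiom. The upper bound for all these axioms improves from polynomial time to uniform TC⁰.
2. **The DAG axiom captures the determinant** (Theorems 2 and 3). For every counter machine with zero tests, some universal FO² sentence with this axiom and one cardinality constraint has count $n!$ times the number of $n$-step runs. We deduce an exact description of the sequences that C² with the DAG axiom defines.
3. **Asymmetry is the obstruction** (Theorem 4). Suppose that exchanging the two sides of a split changes nonzero pair weights by at most a sign. Then the DAG recursion has a closed form. Allowing the powers of any other rational ratio gives a count with no closed form, unless the counting hierarchy CH equals PSPACE.
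4. **The gap appears in inference** (Theorem 5). For $n$ in binary, comparing the probability of a query with $1/2$ is in CH under the axioms of item 1. It can be PSPACE-complete under the DAG axiom.

Only the nonexistence of closed forms rests on a complexity assumption, and Remark 1 explains why some assumption is to be expected. Item 2 also bears on the open problem of [1], which asks for a language capturing all tractable counting problems. The language of [1] already captures all unary problems in GapL, and it captures all tractable ones only if EXP = PSPACE.

Sections 2 and 3 cover related work and background. Section 4 develops the main tool, which Section 5 applies to connectivity. Sections 6 and 7 treat the DAG axiom.

## 2. Related Work

Closed formulas were given for FO² in [2], using the Skolemization of [3], and for C² in [5], after its liftability was proved in [4]. The tree axiom was lifted through the matrix-tree theorem [6], and the linear order axiom through dynamic programming [7]. Kuang, Kuželka, Wang and Wang [8] generalize these results and those of [1] to nine axioms by means of graph polynomials. Our Proposition 1 restates their weak connectedness polynomial and an identity of Stanley [14]. Other work shows that two linear orders, or two acyclic relations, make counting #P₁-hard [9]. To our knowledge, no earlier work separates the liftable axioms by complexity class or characterizes the sequences that one of them defines.

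The closest precedent for our simulation is due to Charatonik and Witkowski [10], who relate satisfiability of C² with a linear order to counter automata without zero tests. They match increments to decrements, which uses counting quantifiers and does not preserve the number of runs. We instead combine two ideas from elsewhere. Weighting a down step at height $x$ by $1-q^x$ comes from the combinatorics of $q$-Hermite polynomials [13]. Performing many zero tests by checking that one nonnegative sum vanishes underlies the controlling counters of [11]. PSPACE-hardness for a fixed counter system with binary input appears in [12].

The link between iterated sums and products and the counting hierarchy is taken from [15, 17]. The use of complexity theory to rule out formulas is surveyed in [21].

## 3. Background

### 3.1 Basic Notation

We write $[n]=\{1,\dots,n\}$, use $\mathbb 1[\cdot]$ for indicators, and set $0^0=1$. For $\mathbf k\in\mathbb N^u$, let $|\mathbf k|=\sum_i k_i$, $\mathbf k!=\prod_i k_i!$ and $\mathbf z^{\mathbf k}=\prod_i z_i^{k_i}$. The coefficient of $\mathbf z^{\mathbf k}$ in $P$ is $[\mathbf z^{\mathbf k}]P$. For a symmetric matrix $s$, let

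$$s^{\langle\mathbf k\rangle}=\prod_i s_{ii}^{\binom{k_i}{2}}\prod_{i<j}s_{ij}^{k_ik_j}.$$

### 3.2 Weighted First-Order Model Counting

We use unary and binary predicates, with equality, on the domain $[n]$, $n\ge1$. Each predicate $P$ has fixed rational weights $w(P)$ and $\bar w(P)$. The weight $\mathrm w(\omega)$ is the product of $w(P)$ over the true ground atoms of $\omega$ and of $\bar w(P)$ over the false ones. The number of true atoms of $P$ is $|P|$.

The distinguished predicate $R$ defines a digraph, whose number of weakly connected components we denote by $\kappa$. The axiom $\mathit{Acyclic}(R)$ forbids directed cycles, including loops. The axioms $\mathit{Connected}(R)$, $\mathit{Tree}(R)$ and $\mathit{Forest}(R)$ require a symmetric irreflexive relation of the named kind. A *directed forest* is a DAG with indegrees at most one, and a *directed tree* is a directed forest with one source.

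A *cardinality constraint* is a Boolean combination of conditions "$p\ge0$" and "$p$ is even". Here $p$ is an integer polynomial in $n$, the numbers $|P|$, and possibly some parameters in $\mathbb N$. Counts are then functions of $n$ and the parameters.

A sentence is *universal* if it is $\forall xy.\,\varphi(x,y)$ with $\varphi$ quantifier-free. The following normal form is essentially that of [3, 4, 5]. A proof is in the appendix.

**Lemma 1.** *For every C² sentence $\Phi$ there are a universal sentence and a cardinality constraint over a larger vocabulary, and rational weights for the new predicates, with the following property. For every interpretation $\omega$ of the old vocabulary, the expansions of $\omega$ that satisfy both have total weight $\mathrm w(\omega)\,\mathbb 1[\omega\models\Phi]$.*

Since the lemma holds for each $\omega$, it remains valid in the presence of any axiom.

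### 3.3 Types and Tables

A *1-type* fixes the atoms in the single variable $x$. A *2-table* fixes the atoms $P(x,y)$ and $P(y,x)$ for $x\ne y$. The weight of either is the product of the weights of its literals.

Given $\forall xy.\,\varphi$, number the 1-types that satisfy $\varphi(x,x)$ as $1,\dots,u$, and let $w_i$ be their weights. A 2-table is *admissible* for $(i,j)$ if it makes $\varphi(x,y)\wedge\varphi(y,x)$ true when $x$ has type $i$ and $y$ has type $j$. A model is a choice of one such type for each element and one admissible table for each unordered pair. Three matrices record total weights of admissible tables:

- $r^{\rm any}_{ij}$ sums over all of them;
- $r^{\rm no}_{ij}$ sums over those with $\neg R(x,y)\wedge\neg R(y,x)$;
- $r^{\to}_{ij}$ sums over those with $\neg R(y,x)$.

The first two matrices are symmetric. The third need not be.

### 3.4 Complexity Classes

Numerical arguments are unary unless stated otherwise. A function is in GapL if it is the number of accepting paths minus the number of rejecting paths of a nondeterministic logspace machine whose paths all halt in polynomial time. The counting hierarchy is $\mathrm{CH}=\mathrm{PP}\cup\mathrm{PP}^{\mathrm{PP}}\cup\cdots\subseteq\mathrm{PSPACE}$. Equality would collapse CH to a finite level. By TC⁰ we always mean DLOGTIME-uniform TC⁰. We use three published facts.

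- **(F1)** Iterated addition, iterated multiplication and division with remainder of binary integers are in TC⁰ [15].
- **(F2)** TC⁰ equals first-order logic with majority quantifiers and built-in $<,+,\times$ [16]. Hence a TC⁰ property of unary numbers is in CH when the numbers are binary, because each quantifier then ranges over strings of linear length.
- **(F3)** GapL consists of the functions that are logspace-reducible to the integer determinant. They are computable in space $O(\log^2 n)$ on inputs of length $n$; see [18].

## 4. Main Approach: Unrolling the Splitting

### 4.1 Closed Forms

**Definition 1.** A *closed form* is an expression built from rational constants and integer variables by $+,-,\times,/$ and the operators $\sum_{i=1}^{p}$ and $\prod_{i=1}^{p}$. Here $p$ is an integer polynomial in the variables other than $i$, and the range is empty if $p\le0$. A function of nonnegative integers *has a closed form* if one such expression gives all its values without dividing by zero.

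The polynomial bounds prevent a sum over all interpretations. Powers, factorials and multinomial coefficients have closed forms. So does the indicator of any cardinality constraint, because

$$\mathbb 1[p\ge0]=\prod_{i=1}^{-p}0,\qquad \mathbb 1[p\text{ even}]=\frac12\Big(1+\prod_{i=1}^{p^2}(-1)\Big).$$

**Lemma 2.** *A function $f$ with a closed form is computable, as a fraction, in TC⁰. For binary arguments, the test $f>0$ is in CH. If $f$ is integer-valued, so is divisibility of $f$ by a fixed prime.*

*Proof.* Use induction on the expression, keeping unreduced fractions. Each operation takes a bounded number of rounds of iterated sums and products with polynomially many terms. For example, $\sum_i a_i/b_i=(\sum_i a_i\prod_{j\ne i}b_j)/\prod_j b_j$. The expression has fixed depth, so all bit lengths are polynomial. Now apply (F1) and (F2). ∎

We also need to extract coefficients within a closed form.

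**Definition 2.** A family of polynomials $P_{\mathbf n}\in\mathbb Q[z_1,\dots,z_k]$, indexed by tuples of nonnegative integers, is *closed* if its degree is polynomially bounded in $\mathbf n$ and $(\mathbf n,\mathbf e)\mapsto[\mathbf z^{\mathbf e}]P_{\mathbf n}$ has a closed form.

**Lemma 3.** *A family of polynomially bounded degree is closed if and only if $(\mathbf n,\mathbf a)\mapsto P_{\mathbf n}(2^{a_1},\dots,2^{a_k})$ has a closed form. Closed families are preserved by sums and products, including those over polynomially bounded ranges, by coefficient extraction, and by substituting closed families for variables.*

*Proof.* Values are obtained from coefficients by a bounded sum. For the converse, let $P(z)$ have degree at most $D$. Let $T$ be the operator $P(z)\mapsto P(2z)$, so that $Tz^j=2^jz^j$. The operator

$$\prod_{j=0}^{e-1}(T-2^j)\prod_{j=e+1}^{e+D}(T-2^j)$$

annihilates every monomial of $P$ except $z^e$. Expand both products by Gauss's binomial theorem,

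$$\prod_{j=0}^{h-1}(T-c2^j)=\sum_{a=0}^h(-c)^a2^{\binom a2}\binom ha_{\!2}T^{h-a},\qquad \binom ha_{\!2}=\prod_{i=1}^a\frac{2^{h-i+1}-1}{2^i-1}.$$

Evaluating at $z=1$ gives

$$[z^e]P=\frac{\displaystyle\sum_{a=0}^{e}\sum_{b=0}^{D}(-1)^{a+b}\,2^{\binom a2+\binom b2+b(e+1)}\binom ea_{\!2}\binom Db_{\!2}P\big(2^{e+D-a-b}\big)}{\displaystyle\prod_{j=0}^{e-1}(2^e-2^j)\prod_{j=e+1}^{e+D}(2^e-2^j)}.\tag{1}$$

Applying (1) to one variable at a time proves the equivalence.

Sums and products commute with evaluation, so they preserve closed families. Coefficient extraction does so by definition. A substitution is a bounded sum $\sum_{\mathbf e}([\mathbf z^{\mathbf e}]P)\prod_iQ_i^{e_i}$ of bounded products. ∎

### 4.2 Splitting Sums

Repeated splitting cuts the domain into a sequence of blocks. Pairs inside a block receive one weight, and pairs across blocks receive another.

**Definition 3.** Let $s$ and $r$ be $u\times u$ matrices, with $s$ symmetric. The *splitting sum* is

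$$W_\ell(n;s,r)=\sum_{\tau,\beta}\ \prod_{a\in[n]}w_{\tau(a)}\prod_{\substack{a<b\\ \beta(a)=\beta(b)}}s_{\tau(a)\tau(b)}\prod_{\substack{(a,b)\\ \beta(a)<\beta(b)}}r_{\tau(a)\tau(b)},$$

where $\tau$ ranges over maps $[n]\to[u]$ and $\beta$ over surjections $[n]\to[\ell]$.

**Proposition 1.** *For a universal sentence $\Phi=\forall xy.\,\varphi$ and a variable $\zeta$,*

$$\sum_{\omega\models\Phi}\mathrm w(\omega)\,\zeta^{\kappa(\omega)}=\sum_{\ell=1}^n\binom\zeta\ell W_\ell(n;r^{\rm any},r^{\rm no}).\tag{2}$$

*If $\varphi$ implies $\neg R(x,x)$, then*

$$\mathrm{WFOMC}(\Phi\wedge\mathit{Acyclic}(R),n)=\sum_{\ell=1}^n(-1)^{n-\ell}\,W_\ell(n;r^{\rm no},r^{\to}).\tag{3}$$

*Proof.* The splitting sum in (2) counts each model $\omega$ once for every surjection $\beta$ that is constant on components. For a positive integer $\zeta$, there are $\zeta^{\kappa(\omega)}$ maps from the components to $[\zeta]$. Classifying them by their image proves (2) for these $\zeta$, and hence as a polynomial identity.

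The splitting sum in (3) counts $\omega$ once for every surjection $\beta$ that increases strictly along all arcs. Such a $\beta$ has sign $\prod_B(-1)^{|B|-1}$, taken over its blocks $B$. If $R$ has a cycle, there is no such $\beta$. Otherwise the signs sum to 1, by induction on the number of vertices, starting from the empty digraph. Indeed, the first block is an arbitrary nonempty set $B$ of sources, the remaining DAG contributes 1, and $\sum_{B\neq\emptyset}(-1)^{|B|-1}=1$. ∎

Call $r$ *balanced* if, for all $i,j$, either $r_{ij}=\pm r_{ji}$ or one of these two entries is zero.

**Lemma 4 (Unrolling).** *Let the $w_i$ and the entries of $s$ and $r$ be fixed polynomials over $\mathbb Q$. If $r$ is balanced, then the family $(n,\ell)\mapsto W_\ell(n;s,r)$ is closed.*

*Proof.* Write $r_{ij}=\varepsilon_{ij}\rho_{ij}$, with $\rho$ symmetric and $\varepsilon_{ij}\in\{0,1,-1\}$. By closure under substitution, we may treat $w_i$, $s_{ij}$ and $\rho_{ij}$, for $i\le j$, as independent variables. The degree is then at most $n^2$. By Lemma 3, it suffices to find a closed form when these variables are powers of 2. In particular, we may divide by $\rho_{ij}$. Put

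$$g(\mathbf k)=\frac{\mathbf w^{\mathbf k}\,s^{\langle\mathbf k\rangle}}{\mathbf k!\,\rho^{\langle\mathbf k\rangle}},\qquad \varepsilon(\mathbf h,\mathbf k)=\prod_{i,j}\varepsilon_{ij}^{h_ik_j}.$$

Group the pairs $(\tau,\beta)$ by the nonzero vectors $\mathbf k^1,\dots,\mathbf k^\ell$ that count the types in each block. A group has $n!/\prod_b\mathbf k^b!$ members. With $\mathbf k=\sum_b\mathbf k^b$, the product of $\rho$ over pairs in different blocks is $\rho^{\langle\mathbf k\rangle}/\prod_b\rho^{\langle\mathbf k^b\rangle}$, since $\rho$ is symmetric. Therefore

$$W_\ell=n!\sum_{|\mathbf k|=n}\rho^{\langle\mathbf k\rangle}\sum_{\mathbf k^1+\dots+\mathbf k^\ell=\mathbf k}\ \prod_{b=1}^{\ell}g(\mathbf k^b)\,\varepsilon(\mathbf k^1+\dots+\mathbf k^{b-1},\mathbf k^b).\tag{4}$$

It remains to remove the inner sum, which has an unbounded number of indices. Let the *class* of $\mathbf h$ record whether each coordinate is zero, odd, or positive and even. There are $3^u$ classes, addition is well defined on them, and $\varepsilon(\mathbf h,\mathbf k)$ depends on $\mathbf h$ only through its class. Define a matrix indexed by classes, with entries in new variables $\xi_1,\dots,\xi_u$:

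$$G_{\alpha\alpha'}=\sum_{0<|\mathbf h|\le n}\mathbb 1[\alpha+\mathrm{class}(\mathbf h)=\alpha']\;g(\mathbf h)\,\varepsilon(\alpha,\mathbf h)\,\boldsymbol\xi^{\mathbf h}.$$

Its entries are closed families. The inner sum of (4) equals $[\boldsymbol\xi^{\mathbf k}]\sum_{\alpha}(G^\ell)_{\mathrm{class}(\mathbf 0),\alpha}$. For one further variable $\eta$, the polynomial $1-\det(I-\eta G)$ is divisible by $\eta$. Cramer's rule therefore gives

$$G^\ell=[\eta^\ell]\Big(\operatorname{adj}(I-\eta G)\sum_{j=0}^{\ell}\big(1-\det(I-\eta G)\big)^j\Big).$$

The matrix has fixed size, so the entries of $G^\ell$ are closed by Lemma 3. ∎

## 5. Closed Forms for Connectivity, Trees and Forests

**Theorem 1.** *Let $\Phi$ be a C² sentence, and let $\Gamma$ be a cardinality constraint whose polynomials may also involve $\kappa$. Then the family $\sum_{\omega\models\Phi\wedge\Gamma}\mathrm w(\omega)\zeta^{\kappa(\omega)}$ is closed. In particular, $\mathrm{WFOMC}(\Phi\wedge\Gamma\wedge\mathit{Ax}(R),n)$ has a closed form, and is computable in TC⁰, for each of these axioms: connected, $k$ components, tree, forest, directed tree, directed forest, bipartite.*

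*Proof.* By Lemma 1, assume that $\Phi$ is universal. Multiply each weight $w(P)$ by a variable $z_P$. The matrix $r^{\rm no}$ is symmetric, hence balanced. By (2) and Lemma 4, the family

$$\sum_{\omega\models\Phi}\mathrm w(\omega)\,\zeta^{\kappa(\omega)}\prod_Pz_P^{|P|}$$

is closed. Multiply its coefficients by the indicator of $\Gamma$ and set all $z_P=1$. This proves the first claim.

For a symmetric irreflexive $R$, having $k$ components is the constraint $\kappa=k$, and being a forest is $|R|=2(n-\kappa)$. A directed forest is an irreflexive asymmetric relation with indegrees at most one and $|R|=n-\kappa$. Trees of either kind add $\kappa=1$. In all these cases set $\zeta=1$. For bipartiteness, add a unary predicate that properly 2-colours $R$ and set $\zeta=1/2$, since a bipartite graph has $2^\kappa$ such colourings. Lemma 2 gives the TC⁰ bound. ∎

**Example 1.** For simple graphs, $u=1$, $r^{\rm any}=2$ and $r^{\rm no}=1$. The coefficient of $\zeta$ in (2) is the familiar count of connected graphs,

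$$n!\sum_{\ell=1}^n\frac{(-1)^{\ell-1}}{\ell}\,[\xi^n]\Big(\sum_{h=1}^n\frac{2^{\binom h2}}{h!}\xi^h\Big)^{\ell}.$$

Formula (1), with $e=n$ and $D=n^2$, turns it into a closed form.

## 6. The Power of the DAG Axiom

We first express the number of runs of a counter machine as the constant term of a polynomial. We then realize this polynomial in FO², and finally prove a matching upper bound.

### 6.1 Counting Runs of Counter Systems

**Definition 4.** A *counter system* $M$ has $d$ counters, a set $F\subseteq[d]$, and finitely many instructions. An instruction $t$ consists of disjoint sets $Z_t,Y_t\subseteq[d]$, a sign $\sigma_t=\pm1$, and a vector $\delta_t\in\{-1,0,1\}^d$ whose negative coordinates lie in $Y_t$.

For a word $t_1\cdots t_n$, put $X^j=\delta_{t_1}+\dots+\delta_{t_j}$ and $X^0=\mathbf 0$. The word is a *run* if

- for every $j$, $X^{j-1}_c=0$ for all $c\in Z_{t_j}$, and $X^{j-1}_c>0$ for all $c\in Y_{t_j}$;
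- $X^n_c=0$ for all $c\in F$.

Let $\mathrm{run}_M(n)$ be the sum of $\prod_j\sigma_{t_j}$ over the runs of length $n$.

We replace the test $X=0$ by the factor $q^X$, and the test $X>0$ by $1-q^X$. Summing over *all* words gives

$$H_n(q)=\sum_{t_1\cdots t_n}\ \prod_{c\in F}q^{X^n_c}\ \prod_{j=1}^n\Big(\sigma_{t_j}\prod_{c\in Z_{t_j}}q^{X^{j-1}_c}\prod_{c\in Y_{t_j}}\big(1-q^{X^{j-1}_c}\big)\Big).\tag{5}$$

**Lemma 5.** *$H_n$ is an integer polynomial of degree at most $dn^2$, and $H_n(0)=\mathrm{run}_M(n)$.*

*Proof.* Suppose that a word makes a counter $c$ negative, for the first time at step $j$. Then $X^{j-1}_c=0$ and $c\in Y_{t_j}$. The term of this word contains the factor $1-q^0$ and vanishes.

In every other term all exponents are nonnegative, and the degree is at most $dn+d\binom n2\le dn^2$. For $X\ge0$, setting $q=0$ turns $q^X$ into $\mathbb 1[X=0]$ and $1-q^X$ into $\mathbb 1[X>0]$. ∎

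**Example 2.** Take one counter, $F=\{1\}$, an increment and a decrement, both of sign $+1$. The runs are the Dyck paths. The word up–up contributes $q^2$, the word up–down contributes $1-q$, and words starting with down contribute 0. Thus $H_2=1-q+q^2$. In general, $H_{2k}(0)$ is the $k$-th Catalan number.

### 6.2 WFOMC with DAG Axiom Counts Runs

Once (5) is expanded, every exponent is a sum over *pairs* of positions: one changes a counter, and a later one reads it. Two variables therefore suffice.

**Theorem 2.** *For every counter system $M$ there are a sentence $\Psi_M=\forall xy.\,\varphi_M\wedge\mathit{Acyclic}(R)$, a linear equation $\Gamma_M$ between predicate cardinalities, and weights in $\{1,-1,q,q^{-1}\}$, such that for all $n\ge1$:*

*(a) for every $q\ne0$, $\mathrm{WFOMC}(\Psi_M,n)=n!\,H_n(q)$, and every entry of $r^\to$ is an integer power of $q$;*

*(b) for $q=1$, $\mathrm{WFOMC}(\Psi_M\wedge\Gamma_M,n)=n!\cdot\mathrm{run}_M(n)$.*

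*Proof.* A *letter* is a pair $(t,J)$, where $t$ is an instruction and $J\subseteq Y_t$. The set $J$ indicates the factors $1-q^X$ from which we take the term $-q^X$. Introduce one unary predicate for each letter. The following properties of the letter $(t,J)$ of $x$ are disjunctions of these predicates:

$$\mathit{Inc}_c(x):\ \delta_{t,c}=1,\qquad \mathit{Dec}_c(x):\ \delta_{t,c}=-1,\qquad \mathit{Read}_c(x):\ c\in Z_t\cup J.$$

Let $\mathit{Seen}_c(x,y)$ abbreviate $R(x,y)\wedge\mathit{Read}_c(y)$ if $c\notin F$, and $(R(x,y)\wedge\mathit{Read}_c(y))\vee x=y$ if $c\in F$. Add a unary predicate $S$ and binary predicates $P_c,Q_c$ for $c\in[d]$. The formula $\varphi_M$ is the conjunction of the following conditions:

1. $x$ has exactly one letter $(t,J)$, and $S(x)$ holds if and only if $\sigma_t(-1)^{|J|}=-1$;
2. $\neg R(x,x)$, and $x\ne y\to(R(x,y)\leftrightarrow\neg R(y,x))$;
3. $P_c(x,y)\leftrightarrow(\mathit{Inc}_c(x)\wedge\mathit{Seen}_c(x,y))$, for each $c$;
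4. $Q_c(x,y)\leftrightarrow(\mathit{Dec}_c(x)\wedge\mathit{Seen}_c(x,y))$, for each $c$.

Set $w(S)=-1$, $w(P_c)=q$ and $w(Q_c)=q^{-1}$. All other weights are 1.

By condition 2, $R$ is a tournament, so acyclicity makes it a strict linear order. A model is thus one of the $n!$ orders, together with a word $(t_1,J_1)\cdots(t_n,J_n)$ read along that order. The remaining predicates are determined. The weight of the model is $q^{\Delta}\prod_j\sigma_{t_j}(-1)^{|J_j|}$, where

$$\Delta=\sum_c\big(|P_c|-|Q_c|\big)=\sum_{j=1}^n\ \sum_{c\in Z_{t_j}\cup J_j}X^{j-1}_c+\sum_{c\in F}X^n_c.$$

The first sum on the right comes from the pairs with $R(x,y)$, and the second from the diagonal. Summing over $J_1,\dots,J_n$ gives the term of $t_1\cdots t_n$ in (5). This proves the identity in (a). For any two types, exactly one admissible table has $\neg R(y,x)$, and its weight is a power of $q$.

The identity holds between Laurent polynomials in $q$. Let $\Gamma_M$ be the equation $\sum_c|P_c|=\sum_c|Q_c|$. It selects the constant term, so (b) follows from Lemma 5. ∎

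### 6.3 Capturing GapL

In this subsection, the polynomials $N$ and $p$ have coefficients in $\mathbb N$, and $N(0)\ge1$.

**Lemma 6.** *For every $g:\mathbb N\to\mathbb Z$ in GapL there are a counter system $M$ and a polynomial $N$ with $\mathrm{run}_M(N(m))=g(m)$ for all $m$.*

*Proof.* We first allow finitely many control states.

*Simulation.* Take a logspace machine for $g$. As in [19], store in counters the two halves of its work tape, read as numbers in a fixed base, and the distances from its input head to the ends of the input. These numbers are polynomially bounded in $m$. A machine step becomes one choice among its transitions, together with deterministic routines of polynomial length that multiply and divide by constants.

This gives a counter machine $M_0$ which, started with $m$ in its input counter, has exactly one path for each path of the original machine. Give sign $-1$ to the steps that enter the rejecting state and $+1$ to all others. Let $M_0$ idle after halting. Choose $e$ so that, for every $m$, all paths halt in fewer than $(m+2)^e$ steps.

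*Clock.* We use $e$ digits in base $m+2$. A digit is stored in a pair of counters with sum $m+1$, and the control state records which of the two holds the digit. To subtract one from the clock, find the lowest nonzero digit by tests and move one unit from it to its partner. In every lower pair, exchange the roles of the two counters, which turns the digit 0 into $m+1$. All this takes a single instruction.

The system $M$ proceeds as follows.

1. In one step, it leaves its start state for good and sets all digits to 1.
2. For a freely chosen number $m\ge0$ of steps, it increments all digits and the input counter.
3. In one step, it starts $M_0$. The clock now holds $(m+2)^e-1$.
4. While the clock is positive, each step decrements the clock and performs one step of $M_0$.
5. When the clock is zero, it takes one step into a final state, which has no outgoing instruction.

The total length is $N(m)=(m+2)^e+m+2$, which is strictly increasing in $m$. So the paths of length $N(m)$ that end in the final state are exactly the complete paths that chose $m$. Their signs sum to $g(m)$.

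*Removing the states.* Give every state except the start state a counter, equal to 1 when that state is current and 0 otherwise. An instruction tests that the counter of its source state is positive, and updates the state counters. The instruction leaving the start state tests instead that all state counters are zero. Let $F$ consist of all state counters except that of the final state. Runs of positive length are then exactly the paths that end in the final state. ∎

**Proposition 2.** *Let $\Phi$ be a C² sentence and $\Gamma$ a cardinality constraint. For some positive integer $D$, and for all its positive multiples, the function $D^{\binom{n+1}2}\,\mathrm{WFOMC}(\Phi\wedge\Gamma\wedge\mathit{Acyclic}(R),n)$ is in GapL.*

*Proof.* By Lemma 1, assume that $\Phi$ is universal. We may also assume that it implies $\neg R(x,x)$. Let $D$ be a common denominator of the weights of all types and tables. The proof of (3) treats each model separately. Hence the count is the sum of $(-1)^{n-\ell}\mathrm w(\omega)$ over all $\omega\models\Phi\wedge\Gamma$, all $\ell$, and all surjections $\beta:[n]\to[\ell]$ that increase along arcs.

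A nondeterministic machine multiplies its contribution by a nonzero integer $c$ by branching $|c|$ ways and updating a sign. It multiplies by zero by ending in one accepting and one rejecting path. Our machine generates $(\omega,\beta)$ block by block. It stores a sign, the predicate cardinalities so far, and the number of elements of each type in the finished blocks and in the current block. This takes $O(\log n)$ bits.

For a new block, the machine guesses a nonempty subset of the remaining elements bit by bit. It keeps only the size $b$ of this subset, and multiplies by $(-1)^{b-1}$. For each of the $b$ elements it guesses a type. It then loops over the elements already placed, using the stored counts, and guesses an admissible table for each of them. The table may contain an $R$-arc only from a finished block to the new element. After each guess of a type or table, the machine multiplies by $D$ times its weight and updates the cardinalities.

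At the end it multiplies by $\mathbb 1[\Gamma]$, and accepts or rejects according to the sign. There are $n+\binom n2$ factors of $D$. ∎

**Theorem 3.** *For $f:\mathbb N\to\mathbb Q$, the following are equivalent.*

*(i) For some polynomial $p$, the function $p(m)!\,f(m)$ is in GapL.*

*(ii) There are a C² sentence $\Phi$, a cardinality constraint $\Gamma$ with parameter $m$, rational weights, and a polynomial $N$ such that, for all $m$,*

$$\mathrm{WFOMC}\big(\Phi\wedge\Gamma\wedge\mathit{Acyclic}(R),\,N(m)\big)=N(m)!\cdot f(m).$$

*(iii) Statement (ii) holds with $\Phi$ universal, all weights $\pm1$, and $\Gamma$ a conjunction of two equations.*

*If $f$ itself is in GapL, one equation without parameters suffices.*

*Proof.* Clearly (iii) implies (ii).

Assume (ii), and take $D$ from Proposition 2. Put $E=N^2$ and $p=N+DE$. Then $D^EN!\,f$ is in GapL, since $E\ge\binom{N+1}2$. Exactly $E$ of the integers $N+1,\dots,p$ are multiples of $D$. Let the machine multiply by each of $N+1,\dots,p$ in turn, first dividing by $D$ those that are multiples of $D$. It then computes $p!\,f$, which proves (i).

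Assume (i). Lemma 6, applied to $g=p!\,f$, gives a system $M$ and a polynomial $N_0$. Add a unary predicate $\mathit{Spare}$, with both weights 1, to the sentence of Theorem 2(b). Impose $\varphi_M$ on the elements that are not spare, and make every other atom involving a spare element false. Add the equation $|\mathit{Spare}|=p(m)$. On $N=N_0+p$ elements, the count is

$$\binom Np N_0!\,g(m)=N!\,f(m).$$

This proves (iii). If $f$ is in GapL, apply Lemma 6 and Theorem 2(b) directly. ∎

**Example 3.** The number of partitions of $m$ is in GapL, since a machine can guess the parts in nondecreasing order. The $m$-th prime is in GapL, since it can be found in logarithmic space. By (F3), so is the determinant of any logspace-computable sequence of integer matrices. Each of these sequences is defined, in the sense of Theorem 3, by one universal FO² sentence with the DAG axiom and one cardinality equation.

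**Corollary 1.** *If every integer sequence computable in time polynomial in $m$ satisfies Theorem 3(ii), then EXP = PSPACE.*

*Proof.* By padding, there is an EXP-complete set of binary integers whose characteristic sequence $f$ is computable in time polynomial in $m$. By (i) and (F3), the test $f(m)\ne0$ would need only $O(\log^2m)$ space. ∎

## 7. The Limits of Closed Forms

Fix a PSPACE-complete set $K$ of binary integers that is decidable in linear space. Such a set exists by padding. For unary $m$, membership in $K$ is decidable in logarithmic space. Lemma 6 therefore gives a system $M_K$ and a polynomial $N$ with

$$\mathrm{run}_{M_K}(N(m))=\mathbb 1[m\in K].\tag{6}$$

The map $m\mapsto N(m)$ takes polynomial time in binary.

### 7.1 A Dichotomy for the DAG Axiom

**Definition 5.** An *instance* is a universal sentence $\Phi$ implying $\neg R(x,x)$, together with rational weights. Its *count* is $n\mapsto\mathrm{WFOMC}(\Phi\wedge\mathit{Acyclic}(R),n)$. Its *ratios* are the numbers $r^\to_{ij}/r^\to_{ji}$ for which both entries are nonzero.

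**Theorem 4.** *Let $\mathcal G$ be a subgroup of $\mathbb Q^\times$.*

*(a) If $\mathcal G$ is finite, the count of every instance with ratios in $\mathcal G$ has a closed form.*

*(b) If $\mathcal G$ is infinite, there is an instance with ratios in $\mathcal G$ whose count has no closed form, unless CH = PSPACE.*

*Proof.* (a) Here $\mathcal G\subseteq\{1,-1\}$, so $r^\to$ is balanced. Apply (3) and Lemma 4.

(b) The group contains some $q=a/b$, in lowest terms, with $|q|>1$. Choose a prime $\pi$ dividing $a$. It does not divide $b$. Take the instance $\forall xy.\,\varphi_{M_K}$ with this $q$. Its ratios lie in $\mathcal G$ by Theorem 2(a). By the same theorem and Lemma 5,

$$V(n)=\frac{b^{dn^2}}{n!}\,\mathrm{WFOMC}(\Psi_{M_K},n)=b^{dn^2}H_n(a/b)$$

is an integer congruent to $b^{dn^2}\mathrm{run}_{M_K}(n)$ modulo $\pi$. By (6), $m\in K$ if and only if $\pi\nmid V(N(m))$. A closed form for the count would give one for $V$, and Lemma 2 would then put $K$ in CH. ∎

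The instance in (b) has fixed weights, no existential or counting quantifiers, and no cardinality constraints. The theorem classifies groups of ratios. An individual instance with a ratio other than $\pm1$ may still have a closed form.

**Remark 1.** An unconditional version of (b) would separate TC⁰ from GapL. This follows from Proposition 2, because every integer-valued TC⁰ function of unary arguments has a closed form. To see this, define its sign and bits by formulas as in (F2). Atoms become indicators, connectives become polynomials, and universal quantifiers become products. The number $c$ of witnesses of a majority quantifier is a sum. It can be compared with any $j$ through $\mathbb 1[c=j]=\prod_{i\ne j}(c-i)/(j-i)$, where $i$ ranges over the possible values of $c$. Finally, add up the bits with their powers of two.

### 7.2 Linear Order and Strong Connectivity

**Corollary 2.** *Unless CH = PSPACE, each of the linear order axiom and the strong connectivity axiom has an FO² sentence whose weighted count has no closed form.*

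*Proof.* The sentence $\Psi_{M_K}$ uses acyclicity only to make $R$ a strict linear order. This proves the first case.

For the second, we use a special case of a theorem on network reliability [20], and prove it directly. Let $A$ be a tournament on $n$ vertices with a vertex $o$ that has arcs to all others. Let $\mu(A)$ be the sum of $(-1)^{|E|}$ over the sets $E$ of its arcs in which $o$ reaches every vertex. We claim that

$$\mu(A)=(-1)^{n-1}\,\mathbb 1[A\text{ is acyclic}].$$

This is clear for $n=1$. For $n\ge2$, the sum of $(-1)^{|E|}$ over all arc sets is zero. Group its terms by the set $U$ of vertices reached from $o$. Arcs with tail outside $U$ can be added or removed without changing $U$. So a group sums to zero unless every vertex outside $U$ is a sink of $A$. A tournament has at most one sink. Hence $\mu(A)=-\mu(A-z)$ if $A$ has a sink $z$, and $\mu(A)=0$ otherwise. The claim follows by induction.

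Now drop acyclicity from $\Psi_{M_K}$. Add $\exists x.\,O(x)$ and the universal conditions

$$\big(O(x)\wedge x\ne y\big)\to R(x,y),\qquad E(x,y)\to R(x,y),$$

$$B(x,y)\leftrightarrow\big(E(x,y)\vee(O(y)\wedge x\ne y)\big).$$

Set $w(E)=-1$ and all other new weights to 1. Since $R$ is a tournament, exactly one element $o$ satisfies $O$. The relation $B$ is strongly connected exactly when $o$ reaches every vertex in $E$. By the claim, imposing this axiom on $B$ gives the count $(-1)^{n-1}\mathrm{WFOMC}(\Psi_{M_K},n)$. Take $q=2$ and apply the proof of Theorem 4(b). ∎

Together with Theorem 1, this settles the question for all nine axioms in Table 1 of [8].

| Axiom | Closed form for every C² sentence? |
|---|---|
| $k$ components, bipartite, tree, forest, directed tree, directed forest | Yes |
| acyclic, linear order, strongly connected | No, unless CH = PSPACE |

### 7.3 Markov Logic Networks

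A two-variable MLN with hard constraints translates into a sentence $\Psi$ with positive weights, which we take to be rational [1, 3]. A query $\Lambda$ then has probability

$$\Pr\nolimits_n(\Lambda)=\frac{\mathrm{WFOMC}(\Psi\wedge\Lambda,n)}{\mathrm{WFOMC}(\Psi,n)}.$$

Let $\Psi$ and $\Lambda$ be fixed C² sentences with parameter-free cardinality constraints. Suppose that $\Psi$ also contains one axiom and has models of every size.

**Theorem 5.** *Given $n$ in binary, deciding whether $\Pr_n(\Lambda)>1/2$ is in CH for the axioms of Theorem 1, and in PSPACE for the DAG axiom. With the DAG axiom, it is PSPACE-complete for some $\Psi$ and $\Lambda$ with all weights equal to 1.*

*Proof.* The task is to find the sign of $2\,\mathrm{WFOMC}(\Psi\wedge\Lambda,n)-\mathrm{WFOMC}(\Psi,n)$. The CH bound follows from Theorem 1 and Lemma 2. The PSPACE bound follows from Proposition 2, with a common $D$ for the two counts, and (F3).

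For hardness, add to $M_K$ two instructions of opposite signs that test nothing and change nothing. Runs that use them cancel in pairs, so (6) still holds. Let $\Psi=\Psi_{M_K}\wedge\Gamma_{M_K}$, now with all weights 1. The new instructions provide a model of every size. Let $\Lambda$ be "$|S|$ is even". By Theorem 2(b), the difference above equals $n!\cdot\mathrm{run}_{M_K}(n)$. Hence $\Pr_{N(m)}(\Lambda)>1/2$ if and only if $m\in K$. ∎

## Conclusion

Counting by splitting treats connectivity, forests and acyclicity in nearly the same way, but the axioms differ in power. Splitting off a connected component is symmetric, and the recursion always unrolls into a closed form. Splitting off the sources of a DAG has a direction, and this lets two variables express every unary logspace counting computation.

Our hard sentences are built from machines, so they leave particular natural instances undecided. Two such instances from [1] are the number of labeled binary phylogenetic networks and the partition function of the smokers-and-friends MLN with an acyclic friendship relation. We do not know whether either has a closed form.

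## Appendix to Section 3

*Proof of Lemma 1.* Express all quantifiers of $\Phi$ through Boolean connectives and quantifiers $\exists^{\ge k}$ with $k\ge1$. Up to exchanging the variables, an innermost quantified subformula is $\exists^{\ge k}y.\,\psi(x,y)$, with $\psi$ quantifier-free. Replace it by $A(x)$ for a new predicate $A$. Let $\deg(x)$ be the number of $y$ that satisfy $\psi(x,y)$. We must force $A(x)$ to mean $\deg(x)\ge k$.

Add unary predicates $L_0,\dots,L_{k-1}$, called *labels*, unary predicates $B,U_1,\dots,U_{k-1}$, and binary predicates $C_1,\dots,C_{k-1}$, called *colours*. Impose the following universal conditions.

- Each element has at most one label, and each element outside $A$ has a label. The predicate $B$ marks exactly the labeled elements of $A$.
- If $x$ has label $L_j$ and $\psi(x,y)$ holds, then exactly one of $C_1(x,y),\dots,C_j(x,y)$ holds. All other colour atoms are false.
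- $U_i(x)$ is allowed only if $x$ has a label $L_j$ with $j\ge i$, and it implies $\neg C_i(x,y)$ for all $y$.

Add the constraint $\sum_i|C_i|=\sum_j j\,|L_j|$. Set $w(L_j)=1/j!$ and $w(B)=w(U_i)=-1$. All other new weights are 1.

Summing over the $U_i$ cancels every expansion in which an element with label $L_j$ misses one of the colours $1,\dots,j$. In the remaining expansions such an element has $\deg(x)\ge j$, and the cardinality constraint forces equality for all labeled elements. The $j!$ colourings at such an element cancel the weight $1/j!$.

After summing over the labels, an element outside $A$ therefore contributes $\sum_{j<k}\mathbb 1[\deg(x)=j]=\mathbb 1[\deg(x)<k]$. An element of $A$ contributes $1-\mathbb 1[\deg(x)<k]$. The total factor is 1 if $A$ has its intended meaning, and 0 otherwise.

Repeat until $\Phi$ has become quantifier-free. Under the intended meanings of the new predicates, its truth value is that of the original sentence, whatever the values of $x$ and $y$. Add it as one more conjunct of the universal sentence. ∎
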